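# Tight Bounds for Distributed Packing and Covering on a Given Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A packing or covering LP can be approximated in a network by solving it on clusters of small diameter and averaging the results. We ask whether there is a network on which this method can be beaten. If processors may own many variables and messages are unbounded, there is none. For every network $H$ and every $k\ge1$, the best worst-case ratio of a $k$-round algorithm that knows $H$ equals a fractional clustering number $\rho_k(H)$.

On every network of bounded degree, the ratio $\rho_{2k+2}(H)-\varepsilon$ is already forced by LPs of local size $2^{O(k)}$. Local size counts variables per processor and constraints per link. This yields a universally optimal algorithm for such networks. Given $k$, a bound $m$ on the local size and a target $\rho$, but not the network, it achieves ratio $(1+\varepsilon)\rho$ in $O(k)$ rounds wherever some $k$-round algorithm designed for the network achieves $\rho$. Moreover, every class of networks of bounded degree has a threshold ratio. Fixed ratios above it take constant time, and fixed ratios strictly between 1 and the threshold take $\Theta(\log m)$ rounds. Hidden constants depend on the degree and the accuracy, and in the last statement on the class.

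## 1 Introduction

How well processors can share resources on the basis of local information depends on the network that connects them. Lower bounds for this task are usually proved on a network built for the purpose, and they say little about any other. In this paper we determine the trade-off between time and approximation for packing and covering LPs one network at a time.

We work in the synchronous message passing model with unbounded messages and free local computation (LOCAL). Every constraint belongs to a *link*, a set of mutually adjacent processors. A processor may own many variables and a link may carry many constraints, as when a few sites schedule many jobs. The size of the LP is thus separate from the shape of the network. This separation is essential. With one variable per processor, one constraint per link, bounded degree and bounded coefficients, every fixed accuracy is attainable in constant time on every network [17].

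Our starting point is an algorithm of Kuhn, Moscibroda and Wattenhofer [16, Section 6]. It draws many Linial–Saks decompositions, solves the LP in each cluster, and scales the sum of the solutions. Its analysis uses little besides the quality of the clusters. One might expect an algorithm that exchanges prices or gradients to do better on at least some networks. Is there such a network?

We show that there is not. Let $\rho_k(H)$ be the best guarantee obtainable by averaging over clusters of diameter $k$ in $H$ (Definition 3.2). If the size of the LP is unrestricted, no $k$-round algorithm has a better ratio, even if it is randomized and knows $H$ (Theorem 4.2). Nothing is lost in the ratio or in the number of rounds.

The LPs in that proof are huge. Our main technical result is that, for bounded degree, local size $2^{O(k)}$ suffices to force the ratio $\rho_{2k+2}(H)-\varepsilon$ (Theorem 4.8). The exponent has the right order, because for bounded degree and fixed $\varepsilon$, LPs of local size $m$ can be $(1+\varepsilon)$-approximated in $O(\log m)$ rounds (Theorem 5.3).

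We then remove the need to know the network. For bounded degree, one deterministic algorithm competes with all algorithms tailored to a single network. Given their running time, size bound and ratio, it loses a constant factor in time and a factor $1+\varepsilon$ in the ratio (Theorem 6.2). Every class of networks of bounded degree also has a sharp threshold between constant and logarithmic time (Corollary 6.3). On 4-regular graphs, for example, covering LPs of any size can be $(2+\varepsilon)$-approximated in constant time, whereas every fixed ratio strictly between 1 and 2 takes $\Theta(\log m)$ rounds. For packing the threshold is $3/2$.

Section 2 reviews earlier work and Section 3 fixes the model. The lower bounds are proved in Section 4. Sections 5 and 6 contain the algorithms, and Section 7 lists what remains open.

## 2 Related Work

Papadimitriou and Yannakakis [20] introduced linear programming by agents who see only part of the matrix and do not communicate. They also considered a known constraint structure with the variables partitioned among the agents, and bounded the optimal ratio by clique and coloring parameters. Theorem 4.2 answers a question of the same kind for processors that communicate.

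Bartal, Byers and Raz [3] obtained a constant ratio in polylogarithmic time. Kuhn, Moscibroda and Wattenhofer gave faster algorithms, as well as the lower bounds $\Omega(\sqrt{\log n/\log\log n})$ and $\Omega(\log\Delta/\log\log\Delta)$ for constant ratios [16, 17, 18]. These lower bounds hold on a special family of graphs of growing degree. The iteration counts of general solvers contain a product of two logarithms; see [17] and the recent work of Diakonikolas and Kornowski [8]. Logarithmic lower bounds at bounded degree are known for *integral* problems [7, 9, 13], but they do not apply to the relaxations. For max-min LPs, Floréen et al. used local averaging under bounded growth [11] and found the worst-case threshold for constant time in terms of the degrees [10].

Our clusterings are fractional versions of the sparse covers and decompositions of Awerbuch and Peleg [1] and Linial and Saks [19]. In the limit they give Yu's property A [23]. The closest converse we know is due to Hutchcroft, Rospuskova and Tamuz [15]. They show that a coordination game on graphs of bounded degree has nearly efficient local solutions exactly when the graphs are amenable. Their players must agree on a discrete action, whereas solutions of an LP can be averaged. Algorithms that know the network were studied by Schmid and Suomela [21]. We use the term universal optimality in the spirit of Haeupler, Wajc and Zuzic [14].

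Several tools are borrowed. Cluster averaging, and the idea of hiding good choices among many bad ones with the same view, come from [16]. Our small LPs place a Reed–Solomon code at each node, as in Tanner codes [22]. Lemma 4.5 combines heights as in [12] with a growth argument familiar from graph orientation [5]. Lemma 5.2 is entropic mirror descent [4, 6].

## 3 Model

A *network* is a finite hypergraph $H=(V,E)$ with $n$ nodes that have unique identifiers. Its hyperedges are called *links*. Each link has at least two nodes, and each node lies in some link. In one round, nodes that share a link can exchange messages. We write $B(v,k)$ for the set of nodes within distance $k$ of $v$.

The network has *degree at most* $\Delta$ if each link has at most $\Delta$ nodes and each node lies in at most $\Delta$ links. In that case $|B(v,k)|\le\Delta^{2k}$. For a vector $b$ and an index set $W$, let $b(W)=\sum_{v\in W}b_v$.

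A packing or covering LP has the form
$$\max\{c^Tx: Ax\le \mathbf 1,\ x\ge0\}\qquad\text{or}\qquad\min\{c^Tx: Ax\ge \mathbf 1,\ x\ge0\},$$
where $A\ge0$, $c>0$, and the optimum OPT is finite. In an LP *on* $H$, each variable is owned by a node. Each row belongs to a link $e$ and involves only variables of nodes in $e$.

A node initially knows its links, the names of their rows, and the columns and objective coefficients of its own variables. The LP has *local size at most* $m$ if each node owns at most $m$ variables and each link has at most $m$ rows. The setting of [16] is essentially the case $m=1$.

An algorithm must always output a feasible solution. Its *ratio* is the supremum of OPT/ALG for packing and of ALG/OPT for covering, where ALG is the expected objective value. An algorithm *tailored to* $H$ may depend on $H$ arbitrarily. Replacing every output by its expectation preserves feasibility and the ratio, also for quantum algorithms [2]. In lower bounds we may thus assume that the output of $v$ after $k$ rounds is a function of the inputs in $B(v,k)$.

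We now describe cluster averaging. For $W\subseteq V$, let $x^W$ be a canonically chosen optimal solution of the following sub-LP. For packing, set all variables outside $W$ to zero. For covering, keep only the rows of links $e\subseteq W$. In both cases $x^W$ vanishes outside $W$ and is determined by the inputs in $W$.

For weights $\lambda_W\ge0$, put $x^\lambda=\sum_W\lambda_Wx^W$ and
$$\lambda(v)=\sum_{W\ni v}\lambda_W,\qquad
\lambda(e)=\begin{cases}\sum_{W\cap e\ne\emptyset}\lambda_W&\text{(packing)},\\ \sum_{W\supseteq e}\lambda_W&\text{(covering)}.\end{cases}$$
Fix an optimal solution $x^*$, and let $\mathrm{OPT}_v$ be the contribution of the variables of $v$ to its value.

**Lemma 3.1.** *For packing, $x^\lambda$ gives each row of $e$ a value of at most $\lambda(e)$, and $c^Tx^\lambda\ge\sum_v\lambda(v)\mathrm{OPT}_v$. For covering, both inequalities are reversed.*

*Proof.* For packing, $x^W$ contributes at most 1 to a row of $e$, and nothing if $W\cap e=\emptyset$. For covering, it contributes at least 1 if $e\subseteq W$. The bounds on the objective hold because the restriction of $x^*$ to $W$ is feasible for the sub-LP. □

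**Definition 3.2.** A *$k$-cluster* is a set of nodes whose pairwise distances in $H$ are at most $k$. With $\lambda$ ranging over the weightings of $k$-clusters, let
$$\rho^P_k(H)=\min\{\max_e\lambda(e):\lambda(v)\ge1\ \forall v\},\qquad
\rho^C_k(H)=\min\{\max_v\lambda(v):\lambda(e)\ge1\ \forall e\}.$$

We treat the two problems together, writing $\rho_k$ for $\rho^P_k$ in the packing case and for $\rho^C_k$ in the covering case. Throughout, $k\ge1$ and $0<\varepsilon\le1$. Clearly $\rho_k\ge1$. Using singletons or links as clusters shows that $\rho_k\le\Delta$.

## 4 Lower Bounds

### 4.1 Overview

Since the network is given, all the hardness has to be put into the LP. We plant a good solution that uses one variable at each node, and we surround it with decoy variables. A symmetry of the node's view forces the algorithm to spend almost everything on decoys. A dual solution for $\rho_k$ then shows that decoys are no better than clusters.

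In Section 4.2 there is a decoy for every set of nodes, which gives the exact ratio. In Sections 4.3–4.5 the decoys are local solutions of a system of linear congruences, which makes the LP small.

### 4.2 The Exact Ratio

For packing, let $r_e(W)=\max\{|e\cap W|-1,0\}$. For covering, let $r_e(W)$ be 1 if $e\subseteq W$ and 0 otherwise. A *$k$-certificate* is a pair $z\in\mathbb R_{\ge0}^E$, $b\in\mathbb R_{\ge0}^V$ such that
$$\sum_e z_e\,r_e(W)\le b(W)\qquad\text{for every $k$-cluster }W.\tag{1}$$
We write $d_v=\sum_{e\ni v}z_e$. Let $\theta_e=|e|-\rho_k$ for packing and $\theta_e=1/\rho_k$ for covering.

**Lemma 4.1.** *There is a $k$-certificate with $z(E)=1$ and $b(V)=\sum_e\theta_ez_e$. For packing it also satisfies $b_v\le d_v$ for all $v$.*

*Proof.* For packing, LP duality gives $w,z\ge0$ with $z(E)=1$ and $w(V)=\rho_k$, such that $w(W)\le\sum_{e\cap W\neq\emptyset}z_e$ for all $k$-clusters. Singletons show that $w_v\le d_v$. Take $b_v=d_v-w_v$.

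For covering, duality gives a pair satisfying (1) with $b(V)=1$ and $z(E)=\rho_k$. Divide it by $\rho_k$. □

**Theorem 4.2.** *For every network $H$ and every $k\ge1$, the best ratio of a $k$-round algorithm tailored to $H$, over LPs of unrestricted local size, is exactly $\rho_k(H)$. The lower bound holds for 0/1 matrices.*

*Proof.* For the upper bound, fix an optimal $\lambda$. After $k$ rounds, every node of a $k$-cluster $W$ can compute $x^W$. Output $x^\lambda/\rho_k$ for packing and $x^\lambda$ for covering, and apply Lemma 3.1.

For the lower bound, take $(z,b)$ from Lemma 4.1, an integer $N>n$, and $\delta=n/N$. The *items* are the vectors $a\in I=\{1,\dots,N\}^V$. Let $Z(a)=\{v:a_v=1\}$. The items receive names by a uniformly random permutation of $I$. Node $v$ owns a variable $x_{v,a}$ for each item with $v\in Z(a)$, and it knows this variable only by the name of the item. Variables that do not exist are read as zero.

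Link $e$ has one row for each map $\phi$ from names to $e$. This row sums the variables $x_{v,a}$ for which $\phi$ sends the name of $a$ to $v$. The input of a node therefore depends on the permutation only through its set of names. Together, the rows of $e$ say that
$$\sum_a\max_{v\in e}x_{v,a}\le1\quad\text{(packing)},\qquad\sum_a\min_{v\in e}x_{v,a}\ge1\quad\text{(covering)}.\tag{2}$$

For packing, each variable of $v$ has profit $d_v-b_v$; if this is zero, $v$ owns no variables. For covering, each has cost $b_v+\delta$. Setting the variables of the item $(1,\dots,1)$ to 1 is feasible. Hence $\mathrm{OPT}\ge\rho_k$ for packing and $\mathrm{OPT}\le1/\rho_k+n\delta$ for covering.

Let $\bar x$ be the output averaged over all namings, and let $X_v=\sum_a\bar x_{v,a}$. By convexity, $\bar x$ satisfies (2). If $a$ and $a'$ agree on $B(v,k)$, then exchanging their names changes no input in that ball, so $\bar x_{v,a}=\bar x_{v,a'}$.

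Put $\xi_{v,a}=\bar x_{v,a}$ if $Z(a)\subseteq B(v,k)$, and $\xi_{v,a}=0$ otherwise. Among the items with a given restriction to $B(v,k)$, at most a fraction $\delta$ has a 1 outside the ball. Thus
$$\sum_a\xi_{v,a}\ge(1-\delta)X_v.$$

If $\xi_{u,a}$ and $\xi_{v,a}$ are both positive, then $u\in Z(a)\subseteq B(v,k)$. So $\{v:\xi_{v,a}>t\}$ is a $k$-cluster for every $t>0$. Integrating (1) over $t$ gives
$$\sum_v(d_v-b_v)\xi_{v,a}\le\sum_ez_e\max_{v\in e}\xi_{v,a}\qquad\text{and}\qquad\sum_ez_e\min_{v\in e}\xi_{v,a}\le\sum_vb_v\xi_{v,a}$$
for packing and covering, respectively.

Now sum over $a$ and use (2). For packing we get $(1-\delta)\,\mathbb E[\mathrm{ALG}]\le z(E)=1$. For covering, since $d_v\le1$,
$$1\le\sum_ez_e\Big(\sum_a\min_{v\in e}\xi_{v,a}+\delta\sum_{v\in e}X_v\Big)\le\sum_v(b_v+\delta)X_v=\mathbb E[\mathrm{ALG}].$$
Letting $N\to\infty$ completes the proof. □

### 4.3 A Small Lower Bound LP

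From now on, $H$ has degree at most $\Delta$. We first make the certificate integral.

**Lemma 4.3.** *For every $\Delta$ and $\eta\in(0,1)$ there is an integer $S$ with the following property. For every $H$ of degree at most $\Delta$ and every $k$, there is a $k$-certificate with entries in $\{0,\dots,S\}$ such that $z\ne0$, every nonzero $z_e$ is at least $1/\eta$, and $b(V)\le\sum_e(\theta_e+\eta)z_e$.*

*Proof.* See Appendix A.1. □

Fix the number of rounds $k$ and a small $\eta>0$. Apply Lemma 4.3 with $2k+2$ in place of $k$, so that $\theta_e$ now refers to $\rho_{2k+2}$. Let $E'$ be the set of links with $z_e>0$, and let $V'$ be their union. Only these links and nodes will carry rows and variables. Distances are still measured in $H$. Put
$$s=\Delta S,\qquad n_v=\lceil(1+\eta)(b_v+1)\rceil+2\Delta^3,$$
$$L=\big\lfloor\log_{1+\eta}\big((S+1)\Delta^{2k+2}\big)\big\rfloor+1,\qquad D=(L+1)s+1.$$
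Choose a prime $p$, depending only on $\Delta$ and $\eta$, with $p\ge s/\eta$ and $p\ge n_v$ for all $v$.

**Labels.** Let $R=\mathbb Z/p^D\mathbb Z$. A *label* of $v\in V'$ is a polynomial over $R$ of degree less than $n_v$. For a label or ring element $a$, let $\operatorname{val}(a)$ be the largest $h\le D$ such that $p^h$ divides $a$. A label is *deep* if $\operatorname{val}(a)\ge D-s$. The deep labels form an additive group.

**Slots.** A link $e\in E'$ has $z_e$ *slots* $(e,j)$, where $1\le j\le z_e$. Node $v$ assigns distinct points of $\{0,\dots,p-1\}$ to the $d_v\le s$ slots of its links. For a label $a$ of $v$, let $a[e,j]$ be its value at the point assigned to $(e,j)$.

Number the nodes of $e$ from 0 to $|e|-1$. If $v$ has number $i$, its *shift* in slot $(e,j)$ is $\sigma_v(e,j)=ij\le s$. Given integers $h_v$, a slot is *tied* if two of the numbers $h_v+\sigma_v(e,j)$, $v\in e$, coincide. Two given nodes are tied in at most one slot of $e$. So each link has at most $\Delta^2$ tied slots.

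**Consistency.** Let $K_e$ be the group of those tuples of labels $(a_v)_{v\in e}$ for which, in every slot of $e$, the elements
$$p^{\sigma_v(e,j)}\,a_v[e,j]\qquad(v\in e)$$
are all equal (packing) or sum to zero (covering).

A label $a$ is *active* in $(e,j)$ if it is not deep and $\operatorname{val}(a[e,j])=\operatorname{val}(a)$. Let $\gamma_{v,e}(a)$ be the fraction of the slots of $e$ in which the label $a$ of $v$ is inactive.

**Lemma 4.4.**

*(a) If a label $a$ of $v$ is not deep, then $\sum_{e\ni v}z_e\gamma_{v,e}(a)<n_v$.*

*(b) If $(a_v)_{v\in e}\in K_e$, then $\sum_{v\in e}(1-\gamma_{v,e}(a_v))\le1+\Delta^3\eta$ for packing, and $\sum_{v\in e}\gamma_{v,e}(a_v)\ge1-\Delta^2\eta$ for covering.*

*Proof.* (a) Modulo $p$, the polynomial $a/p^{\operatorname{val}(a)}$ is nonzero and has degree less than $n_v$. The inactive slots give distinct roots of it.

(b) Let $h_v=\operatorname{val}(a_v)$. At most a fraction $\Delta^2\eta$ of the slots of $e$ is tied. In an untied slot, the elements $p^{\sigma_v(e,j)}a_v[e,j]$ of the active labels have distinct valuations $h_v+\sigma_v(e,j)<D$. If all elements are equal, at most one label is active. If they sum to zero, not all labels are active. Averaging over the slots gives the claim. □

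**The LP.** Choose a secret label $a^*_v$ for each $v\in V'$, uniformly and independently. Node $v$ owns a variable $x_{v,a}$ for each of its labels $a$. The rows of $e\in E'$ are named by the elements $g$ of the coset $a^*|_e+K_e$. Row $g$ reads
$$\sum_{v\in e}\sum_a\big(1-\gamma_{v,e}(a-g_v)\big)x_{v,a}\le1\quad\text{(packing)},$$
$$\sum_{v\in e}\sum_a\gamma_{v,e}(a-g_v)\,x_{v,a}\ge1\quad\text{(covering)}.$$
For packing, each variable of $v$ has profit $d_v-n_v$; if this is not positive, $v$ owns no variables. For covering, each has cost $n_v$.

Every matrix entry is a fixed function of the names of its row and column. Hence *the input of $v$ depends on $a^*$ only through the cosets of the links at $v$*. The local size is at most $p^{D\Delta\max_v n_v}=2^{O(k)}$, where the constant depends only on $\Delta$ and $\eta$.

### 4.4 Equality of Views

We show that the secret label of a node can be changed without changing any coset that the node sees. Fix $u\in V'$ and let $W=B(u,k+1)\cap V'$. This set is a $(2k+2)$-cluster, and it contains every link of $E'$ that meets $B(u,k)$.

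Consider integer *heights* $h_v$ on $W$ and a slot $(e,j)$ with $e\subseteq W$. Write $\varphi_v=h_v+\sigma_v(e,j)$. For packing, the slot is *charged* to $v\in e$ if $\varphi_v\le\varphi_w$ for some $w\in e\setminus\{v\}$. For covering, it is charged to $v$ if $\varphi_v\le\varphi_w$ for all $w\in e$.

**Lemma 4.5.** *There are heights $h_v\in\{0,\dots,Ls\}$ such that every $v\in W$ is charged with fewer than $n_v$ slots.*

*Proof.* See Appendix A.2. This is the step that uses (1). □

**Lemma 4.6.** *There are labels $t_v$, $v\in V'$, such that $t_u$ is not deep and $t|_e\in K_e$ for every $e\in E'$ that meets $B(u,k)$.*

*Proof.* Put $t_v=0$ outside $W$. On $W$, take the heights of Lemma 4.5 and put $t_v=p^{h_v}y_v$ with unknown labels $y_v$. In each slot of each link $e\subseteq W$, the elements $p^{\varphi_v}y_v[e,j]$ must be equal or sum to zero. We enforce this with one equation for each charged node.

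- *Packing.* Suppose that $\varphi$ has a unique maximizer $w$. Then all other nodes $v$ are charged, and we require $y_v[e,j]=p^{\varphi_w-\varphi_v}y_w[e,j]$. Otherwise all nodes are charged, and we require $y_v[e,j]=0$.
- *Covering.* The charged nodes are the minimizers of $\varphi$. For one of them, $v$, we require $y_v[e,j]=-\sum_wp^{\varphi_w-\varphi_v}y_w[e,j]$, where the sum is over the uncharged $w\in e$. For every other minimizer $v'$ we require $y_{v'}[e,j]=0$.

All coefficients on the right-hand sides are divisible by $p$. Node $v$ has received fewer than $n_v$ equations, and their left-hand sides evaluate $y_v$ at distinct points. Add equations $y_v(\tau)=1$ at further points $\tau\in\{0,\dots,p-1\}$ until $v$ has exactly $n_v$.

We now have a square linear system over $R$. Modulo $p$, its matrix is block diagonal with invertible Vandermonde blocks. Its determinant is therefore a unit, and the system has a solution. Since $y_u$ takes the value 1, we get $\operatorname{val}(t_u)=h_u\le Ls<D-s$. □

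This also shows that the packing LP is bounded, because no column is zero. Consider the column of $x_{u,a}$. At least one of $a-a^*_u$ and $a-a_u^*-t_u$ is not deep. By Lemma 4.4(a) and $d_u>n_u$, the column has a positive entry in a row $a^*|_e$ or $(a^*+t)|_e$ with $e\ni u$.

### 4.5 Analysis

**Lemma 4.7.** *On the random LP of Section 4.3, every $k$-round algorithm has $\mathbb E[\mathrm{ALG}]\le z(E)/(1-\eta)$ for packing and $\mathbb E[\mathrm{ALG}]\ge z(E)/(1+\eta)$ for covering.*

*Proof.* Let $X_u=\mathbb E\sum_ax_{u,a}$, and let $X'_u$ be the part that comes from labels $a$ for which $a-a_u^*$ is deep. Take $t$ from Lemma 4.6. For $0\le i<p$, the secret $a^*+it$ has the same distribution as $a^*$ and produces the same inputs in $B(u,k)$. It thus produces the same output at $u$.

For a given $a$, at most one of the $p$ labels $a-a^*_u-it_u$ is deep, because the difference of two of them is a unit multiple of $t_u$. Averaging over $i$ gives $X'_u\le X_u/p$.

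Now add the rows $g=a^*|_e$ with weights $z_e$, take expectations, and apply Lemma 4.4(a). For packing,
$$z(E)\ge\sum_v(d_v-n_v)(X_v-X_v')\ge(1-\eta)\,\mathbb E[\mathrm{ALG}].$$
For covering, since $d_v/p\le\eta\le\eta n_v$,
$$z(E)\le\sum_v(n_vX_v+d_vX'_v)\le(1+\eta)\,\mathbb E[\mathrm{ALG}].\qquad\square$$

**Theorem 4.8.** *For every $\Delta$ and $\varepsilon$ there is a constant $C$ such that the following holds for every network $H$ of degree at most $\Delta$ and every $k\ge1$. Every $k$-round algorithm, even one tailored to $H$, has ratio at least $\rho_{2k+2}(H)-\varepsilon$ on LPs of local size at most $2^{Ck}$.*

*Proof.* In this proof, hidden constants depend only on $\Delta$. We have $|V'|\le\Delta|E'|\le\Delta\eta\,z(E)$ and $|\theta_e|\le\Delta$. Lemma 4.3 therefore gives
$$\sum_{v\in V'}n_v\le\sum_e\theta_ez_e+O(\eta)\,z(E).$$
Set $x_{v,a^*_v}=1$ wherever this variable exists, and set all other variables to zero. For every row $g$ of $e$ we have $a^*|_e-g\in K_e$. By Lemma 4.4(b), this vector becomes feasible after scaling by $1\pm O(\eta)$.

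Recall that $\sum_vd_v=\sum_e|e|z_e$. For every secret we obtain
$$\mathrm{OPT}\ge(\rho_{2k+2}-O(\eta))\,z(E)\ \ \text{(packing)},\qquad\mathrm{OPT}\le(1/\rho_{2k+2}+O(\eta))\,z(E)\ \ \text{(covering)}.$$
By Lemma 4.7, some secret gives a ratio of at least $\rho_{2k+2}-O(\eta)$. Choose $\eta$ small enough in terms of $\Delta$ and $\varepsilon$. □

## 5 A Local Algorithm for Small LPs

We next show that local size $2^{\Omega(k)}$ is necessary in Theorem 4.8. Rescale the variables so that $c=\mathbf 1$. We write $|x|$ for the sum of the coordinates of $x$, and $x_v$ for the vector of the variables of $v$.

For packing, let $U_v=|x^{\{v\}}|$. For covering, let $x^{(e)}$ be a cheapest solution of the rows of $e$ alone, and let $U_v=\sum_{e\ni v}|x^{(e)}|$. Node $v$ knows $U_v$ after one round.

**Lemma 5.1.** *For packing, every feasible $x$ has $|x_v|\le U_v$, and $U(V)\le\Delta\,\mathrm{OPT}$. For covering, $|x^*_v|\le U_v$ and $U(V)\le\Delta^2\,\mathrm{OPT}$.*

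*Proof.* For packing, $x_v$ is feasible on its own, and so is $\frac1\Delta\sum_vx^{\{v\}}$. For covering, we may set $x^*_v$ to zero and add $x^{(e)}$ for all $e\ni v$. The result is feasible, so $|x_v^*|\le U_v$. The last bound follows from $|x^{(e)}|\le\sum_{v\in e}|x^*_v|$. □

**Lemma 5.2.** *Suppose that each node $v$ must choose a vector $\mu_v\ge0$ with at most $q$ coordinates and $|\mu_v|\le1$. Let $F(\mu)$ be a sum of convex functions defined on the whole space. Each of them depends on the vectors of one link or one node and is known to the nodes concerned. Suppose that $v$ knows a bound $L_v$ on the sum of their $\ell_1$-Lipschitz constants in $\mu_v$. Then in $T$ rounds the nodes can find $\mu$ with*
$$F(\mu)\le\min F+\sqrt{2\ln(q+1)/T}\,\sum_vL_v,$$
*where the minimum is over the allowed vectors.*

*Proof.* We use the regret bound for exponential weights [6, Theorem 2.2]. With at most $q+1$ experts and any $T$ loss vectors with entries in $[-\Lambda,\Lambda]$, the total loss of the method exceeds that of the best expert by at most $\Lambda\sqrt{2T\ln(q+1)}$.

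Node $v$ runs the method with one expert for each coordinate and one more expert of loss zero. In round $t$, neighbors exchange their current vectors $\mu^t_v$ and select a subgradient of each summand by a common rule. The loss vector $g_v^t$ is the sum of the $v$-parts of these subgradients. Its entries lie in $[-L_v,L_v]$.

Let $\mu$ be the average of the $\mu^t$ and let $\mu^*$ be a minimizer. By convexity,
$$F(\mu)-F(\mu^*)\le\frac1T\sum_v\sum_t\langle g^t_v,\mu^t_v-\mu^*_v\rangle.$$
Now apply the regret bound at each node. □

**Theorem 5.3.** *On networks of degree at most $\Delta$, LPs with at most $q$ variables per node and any number of rows can be $(1+\varepsilon)$-approximated deterministically in $O(\Delta^6\varepsilon^{-2}\log(q+1))$ rounds. Besides their inputs, the nodes need only $\Delta$, $q$ and $\varepsilon$.*

*Proof.* Let $f_e(x)$ be the $\ell_1$-distance from $(x_v)_{v\in e}$ to the set of nonnegative vectors that satisfy the rows of $e$. This function is convex and 1-Lipschitz. Put $x_v=U_v\mu_v$ and
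$$F=\mp|x|+\sum_ef_e(x),$$
where the upper sign is for packing. By Lemma 5.1, $\min F\le\mp\mathrm{OPT}$, and the numbers $L_v=(\Delta+1)U_v$ sum to at most $2\Delta^3\mathrm{OPT}$. Within the stated time, Lemma 5.2 yields $F\le\mp\mathrm{OPT}+\frac\varepsilon2\mathrm{OPT}$.

Each link now selects a nearest point of its set. Every variable is replaced by the minimum (packing) or maximum (covering) of its current value and its values in these points. As $A\ge0$, the result is feasible. The objective changes by at most $\sum_ef_e(x)$, so it ends up within $\frac\varepsilon2\mathrm{OPT}$ of the optimum. □

## 6 A Universally Optimal Algorithm

The algorithm of Theorem 4.2 needs an optimal clustering of the whole network. However, a clustering that is good on average with respect to the weights $U_v$ is enough. Finding one is a convex problem with only $\Delta^{2k}$ coordinates per node, so Lemma 5.2 solves it in $O(k)$ rounds for fixed $\Delta$ and $\varepsilon$.

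Node $v$ has a coordinate $\mu_v(w)$ for each potential center $w\in B(v,k)$. For all other $w$ we put $\mu_v(w)=0$. Let $\rho\ge1$ be a target ratio. Since $\rho_k\le\Delta$, we may assume that $\rho\le\Delta$. Write $(t)_+=\max\{t,0\}$. For packing, define
$$\ell_e=\sum_w\max_{v\in e}\mu_v(w),\qquad F=\sum_vU_v\Big(1-|\mu_v|+\sum_{e\ni v}(\ell_e-\rho)_+\Big).$$
For covering, define
$$\ell_e=\sum_w\min_{v\in e}\mu_v(w),\qquad F=\sum_e|x^{(e)}|\,(1-\rho\ell_e)_+.$$

**Algorithm 1**

1. Each node $v$ learns $B(v,k)$ and $U_v$ and sends them to its neighbors.
2. Using Lemma 5.2, find $\mu$ with $F(\mu)\le\min F+\frac\varepsilon2\mathrm{OPT}$.
3. Each node $w$ collects the inputs and the values $\mu_v(w)$ from $B(w,k)$. With $W(w,t)=\{v:\mu_v(w)>t\}$, it computes $\int_0^1x^{W(w,t)}\,dt$ and returns this vector to the owners of the variables. Let $\hat x$ be the sum over all $w$.
4. For packing, output $x_v=\hat x_v/\max\{\rho,\max_{e\ni v}\ell_e\}$. For covering, output $x=\rho\hat x+\sum_e(1-\rho\ell_e)_+\,x^{(e)}$.

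**Theorem 6.1.** *Given $\Delta,k,\rho$ and $\varepsilon$, Algorithm 1 computes a feasible solution on every network $H$ of degree at most $\Delta$ in $O(k\,\Delta^6\varepsilon^{-2}\log\Delta)$ rounds. If $\rho_k(H)\le\rho$, its ratio is at most $(1+\varepsilon)\rho$, for LPs of any size.*

*Proof.* For packing we may take $L_v=U_v+\sum_{e\ni v}U(e)$, and for covering $L_v=\rho U_v$. By Lemma 5.1, these numbers sum to at most $2\Delta^3\mathrm{OPT}$. With $q=\Delta^{2k}$, this gives the running time.

By construction, $\hat x=x^\lambda$ for a weighting with $\lambda(v)=|\mu_v|$ and $\lambda(e)=\ell_e$. Lemma 3.1 shows that the output is feasible. For covering, it also gives $|x|\le\rho\,\mathrm{OPT}+F(\mu)$.

For packing, Lemmas 3.1 and 5.1 give $|\hat x|\ge\mathrm{OPT}-\sum_vU_v(1-|\mu_v|)$ and $|\hat x_v|\le U_v$. Since $\rho/\max\{\rho,\ell\}\ge1-(\ell-\rho)_+$, we obtain $\rho|x|\ge\mathrm{OPT}-F(\mu)$.

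It remains to show that $\min F=0$ if $\rho_k\le\rho$. Take an optimal weighting $\lambda$ from Definition 3.2 and choose a center in each nonempty cluster. Let $\mu_v(w)$ be the total weight of the clusters that contain $v$ and have center $w$.

For packing, $|\mu_v|\ge1$ and $\ell_e\le\rho$, and we divide each $\mu_v$ by $|\mu_v|$. For covering, $|\mu_v|\le\rho$ and $\ell_e\ge1$, and we divide all vectors by $\rho$. In both cases the vectors become allowed and $F=0$. □

**Theorem 6.2.** *Fix $\Delta$ and $\varepsilon$. There is a deterministic algorithm that receives $k\ge1$, $\rho\ge1$ and $m\in\mathbb N\cup\{\infty\}$, does not know the network, and runs in $O(k)$ rounds, with the following guarantee. Let $H$ be any network of degree at most $\Delta$ on which some tailored $k$-round algorithm has ratio at most $\rho$ for LPs of local size at most $m$. Then on $H$ the algorithm has ratio at most $(1+\varepsilon)\rho$ for these LPs.*

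*Proof.* Take $C$ from Theorem 4.8 with accuracy $\varepsilon/3$. If $m<2^{Ck}$, Theorem 5.3 gives ratio $1+\varepsilon$ in $O(k)$ rounds.

Otherwise, the existence of the tailored algorithm implies $\rho_{2k+2}(H)\le\rho+\varepsilon/3$. Run Algorithm 1 with radius $2k+2$, target $\rho+\varepsilon/3$ and accuracy $\varepsilon/3$. Its ratio is at most $(1+\varepsilon/3)^2\rho\le(1+\varepsilon)\rho$. □

For a class $\mathcal H$ of networks, let $\rho_\infty=\inf_k\sup_{H\in\mathcal H}\rho_k(H)$.

**Corollary 6.3.** *Let $\mathcal H$ have bounded degree, and fix $\alpha>1$. If $\alpha>\rho_\infty$, then ratio $\alpha$ is achievable on $\mathcal H$ in a constant number of rounds, for LPs of any size. If $\alpha<\rho_\infty$, then ratio $\alpha$ for local size $m$ takes $\Theta(\log m)$ rounds in the worst case over $\mathcal H$, whether or not the network is known.*

*Proof.* The upper bounds are Theorems 6.1 and 5.3. For the lower bound, take $C$ from Theorem 4.8 with some $\varepsilon<(\rho_\infty-\alpha)/2$. Let $k=\lfloor(\log_2m)/C\rfloor$, and choose $H\in\mathcal H$ with $\rho_{2k+2}(H)\ge\rho_\infty-\varepsilon$. □

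We close with some values for graphs, that is, for networks whose links have two nodes. A class of graphs of bounded degree has *property A* [23] if for every $\varepsilon$ there is a $k$ with the following property: every graph in the class admits probability distributions $\mu_v$ on $B(v,k)$ with $\|\mu_u-\mu_v\|_1\le\varepsilon$ for all edges $uv$.

**Proposition 6.4.**

*(a) Every graph satisfies $\rho^P_k=2-1/\rho^C_k$.*

*(b) A ring with at least $2k+2$ nodes has $\rho_k^C=1+1/k$.*

*(c) For even $d\ge2$, the class of $d$-regular graphs has $\rho^C_\infty=d/2$ and $\rho^P_\infty=2-2/d$.*

*(d) A class of graphs of bounded degree has $\rho_\infty=1$ if and only if it has property A.*

*Proof.* See Appendix A.3. □

**Remark.** By (d) and Corollary 6.3, property A characterizes the graph classes of bounded degree on which packing and covering LPs of all sizes have constant-time approximation schemes.

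## 7 Conclusions

On every network, cluster averaging is exactly optimal for LPs of unrestricted size. On networks of bounded degree, it combines with mirror descent into an algorithm that is optimal for every local size, up to a constant factor in time and a factor $1+\varepsilon$ in the ratio.

The constant $C$ of Theorem 4.8 is large, because Lemma 4.3 loses an exponential in $\Delta$ and $1/\varepsilon$. We do not know whether universal optimality is possible with an overhead that is polylogarithmic in $\Delta$. It also remains open to describe, for each network, the best ratio for special LPs such as fractional matching.

## References

[1] B. Awerbuch and D. Peleg. Sparse Partitions. In *Proc. FOCS*, 1990.

[2] A. Balliu, C. Coupette, A. Cruciani, F. d'Amore, M. Equi, H. Lievonen, A. Modanese, D. Olivetti, and J. Suomela. New Limits on Distributed Quantum Advantage: Dequantizing Linear Programs. arXiv:2506.07574, 2025.

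[3] Y. Bartal, J. W. Byers, and D. Raz. Global Optimization Using Local Information with Applications to Flow Control. In *Proc. FOCS*, 1997.

[4] A. Beck and M. Teboulle. Mirror Descent and Nonlinear Projected Subgradient Methods for Convex Optimization. *Operations Research Letters*, 31(3), 2003.

[5] G. S. Brodal and R. Fagerberg. Dynamic Representations of Sparse Graphs. In *Proc. WADS*, 1999.

[6] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] Y.-J. Chang and Z. Li. The Complexity of Distributed Approximation of Packing and Covering Integer Linear Programs. In *Proc. PODC*, 2023.

[8] J. Diakonikolas and G. Kornowski. Nearly-Tight Oracle Complexity of Packing and Covering Linear Programs. arXiv:2611.30805, 2026.

[9] N. Fleming, M. Hopkins, and Y. Yoshida. Sensitivity and Locality Lower Bounds via Low-Soundness Label Cover. arXiv:2604.02582, 2026.

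[10] P. Floréen, J. Kaasinen, P. Kaski, and J. Suomela. An Optimal Local Approximation Algorithm for Max-Min Linear Programs. In *Proc. SPAA*, 2009.

[11] P. Floréen, P. Kaski, T. Musto, and J. Suomela. Approximating Max-Min Linear Programs with Local Algorithms. In *Proc. IPDPS*, 2008.

[12] A. V. Goldberg and R. E. Tarjan. A New Approach to the Maximum-Flow Problem. *Journal of the ACM*, 35(4), 1988.

[13] M. Göös and J. Suomela. No Sublogarithmic-Time Approximation Scheme for Bipartite Vertex Cover. In *Proc. DISC*, 2012.

[14] B. Haeupler, D. Wajc, and G. Zuzic. Universally-Optimal Distributed Algorithms for Known Topologies. In *Proc. STOC*, 2021.

[15] T. Hutchcroft, O. Rospuskova, and O. Tamuz. Local Coordination and the Geometry of Social Networks. arXiv:2602.12571, 2026.

[16] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Lower and Upper Bounds for Distributed Packing and Covering. Technical report, ETH Zurich, 2004.

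[17] F. Kuhn, T. Moscibroda, and R. Wattenhofer. The Price of Being Near-Sighted. In *Proc. SODA*, 2006.

[18] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local Computation: Lower and Upper Bounds. *Journal of the ACM*, 63(2), 2016.

[19] N. Linial and M. Saks. Low Diameter Graph Decompositions. *Combinatorica*, 13(4), 1993.

[20] C. Papadimitriou and M. Yannakakis. Linear Programming without the Matrix. In *Proc. STOC*, 1993.

[21] S. Schmid and J. Suomela. Exploiting Locality in Distributed SDN Control. In *Proc. HotSDN*, 2013.

[22] R. M. Tanner. A Recursive Approach to Low Complexity Codes. *IEEE Transactions on Information Theory*, 27(5), 1981.

[23] G. Yu. The Coarse Baum–Connes Conjecture for Spaces which Admit a Uniform Embedding into Hilbert Space. *Inventiones Mathematicae*, 139, 2000.

## A Appendix

### A.1 Proof of Lemma 4.3

Decreasing $z$ or increasing $b$ preserves (1). So does replacing every $b_v$ by $\min\{b_v,d_v\}$. To see this, let $W$ be a cluster and $W'=\{v\in W:b_v\le d_v\}$. Removing one node of $e$ lowers $r_e$ by at most 1. Hence
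$$\sum_ez_er_e(W)\le\sum_ez_er_e(W')+d(W\setminus W')\le b(W')+d(W\setminus W').$$

Start with the certificate of Lemma 4.1 and a large integer $M$. Delete all links of weight zero, and simultaneously every link $e$ that meets a link $f$ with $z_e<z_f/M$. A link meets at most $\Delta^2$ links, so the deleted weight is at most $\Delta^2/M$.

Give each remaining link the *level* $\lfloor\log_Mz_e\rfloor$. The levels of intersecting links differ by at most 1. Delete the lightest residue class of levels modulo $M$, which has weight at most $1/M$. The surviving links fall into groups of $M-1$ consecutive levels. Different groups have no node in common, and the weights within a group differ by a factor of at most $M^M$.

The total deleted weight is at most $(\Delta^2+1)/M$, and $|\theta_e|\le\Delta$. If $M$ is large enough in terms of $\Delta$ and $\eta$, then
$$b(V)\le\sum_{e\text{ surviving}}(\theta_e+\eta/2)z_e.$$
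Therefore some nonempty group $G$, with node set $V_G$, satisfies $b(V_G)\le\sum_{e\in G}(\theta_e+\eta/2)z_e$.

Set $z$ to zero outside $G$. Then replace each $b_v$ by $\min\{b_v,d_v\}$, using the new values $d_v$. In particular, $b$ now vanishes outside $V_G$. Scale the certificate so that the least nonzero $z_e$ equals $Q=\lceil(4\Delta+2)/\eta\rceil$. Finally, round $z$ down and $b$ up.

Rounding raises $b(V)$ by at most $\Delta|G|$ and lowers the right-hand side by at most $(\Delta+1)|G|$. The sum of these errors is at most $\frac\eta2Q|G|\le\frac\eta2z(E)$. All entries are at most $S=\Delta QM^M$. □

### A.2 Proof of Lemma 4.5

Call the number of slots charged to $v$ its *load*. Start with all heights zero. As long as some node $v$ has load at least $n_v$, raise $h_v$ by 1. We show that no height ever exceeds $Ls$. The process therefore stops, and the final heights are as required.

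Raising $h_v$ does not lower the load of any other node. It frees $v$ only from slots in which $v$ was tied with another node, and there are at most $\Delta^2$ of these. So at all times, every node of positive height has load at least $n_v-\Delta^2$. At most $\Delta^3$ slots at $v$ are tied. Every node of positive height is therefore charged with at least $(1+\eta)(b_v+1)$ untied slots.

Fix a moment of the process and let $W_i=\{v\in W:h_v>is\}$. We claim that for $i\ge1$, an untied slot of $e$ is charged to at most $r_e(W_{i-1})$ nodes of $W_i$. Suppose that it is charged to some $v\in W_i$. Every $w\in e$ with $\varphi_w\ge\varphi_v$ has $h_w\ge h_v-s$ and thus lies in $W_{i-1}$.

- For packing, this applies to the maximizer of $\varphi$, which is not charged. So at most $|e\cap W_{i-1}|-1$ nodes of $W_i$ are charged.
- For covering, it applies to all nodes of $e$. So $r_e(W_{i-1})=1$, and $v$ is the only charged node.

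This proves the claim. Since $W_{i-1}$ is a $(2k+2)$-cluster, (1) gives
$$(1+\eta)\sum_{v\in W_i}(b_v+1)\le\sum_ez_er_e(W_{i-1})\le\sum_{v\in W_{i-1}}(b_v+1).$$
The sum over $W_0$ is at most $(S+1)\Delta^{2k+2}<(1+\eta)^L$. Hence $W_L$ is empty. □

### A.3 Proof of Proposition 6.4

(a) If $\lambda(v)=1$ for all $v$, then the packing value and the covering value of $\lambda(e)$ add up to 2 for every edge.

Divide an optimal covering weighting by $\rho_k^C$ and add singletons until $\lambda(v)=1$ everywhere. This gives $\rho^P_k\le2-1/\rho^C_k$. Conversely, take an optimal packing weighting and remove nodes from clusters, splitting weights if necessary, until $\lambda(v)=1$ everywhere. All covering values are then at least $2-\rho^P_k>0$. Hence $\rho^C_k\le1/(2-\rho_k^P)$.

(b) If every $k$-cluster $W$ spans at most $\beta|W|$ edges, then an optimal covering weighting satisfies
$$|E|\le\sum_W\lambda_W\,\beta|W|\le\beta\rho^C_kn.\tag{3}$$
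In the ring, no $k$-cluster contains $k+2$ consecutive nodes, so we may take $\beta=k/(k+1)$. Giving weight $1/k$ to every arc of $k$ edges attains the resulting bound.

(c) There are $d$-regular graphs of arbitrarily large girth. If the girth is at least $2k+2$, every $k$-cluster induces a forest, and (3) gives $\rho_k^C\ge d/2$.

For the upper bound, treat each component separately. A component with at most $k$ edges is itself a cluster. In a larger one, take an Euler tour and give weight $1/k$ to the node set of each cyclic window of $k$ edges. Every edge lies in $k$ windows, and every node lies in at most $(k+1)d/2$. Thus $\rho^C_k\le(1+1/k)\,d/2$. The packing value follows from (a).

(d) By (a), it suffices to consider packing. For probability distributions and an edge $e=uv$ we have $\ell_e=1+\frac12\|\mu_u-\mu_v\|_1$. The proof of Theorem 6.1 turns an optimal weighting of $k$-clusters into distributions on $k$-balls with $\ell_e\le\rho_k$. Conversely, for distributions on $k$-balls, the sets $W(w,t)$ of Algorithm 1 are $2k$-clusters. They give $\rho_{2k}\le\max_e\ell_e$. □
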